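# The Price of Density Estimation in Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution-weighted combination of $\epsilon$-accurate source predictors is $\epsilon$-accurate on every mixture of the sources, provided that the source densities are known. We determine what remains of this guarantee when each source estimates its density from its own sample and the input distributions are arbitrary. Suppose that the input space has $N$ points, that some member of a small known class has squared loss at most $\epsilon$ on every source, and that each source has $N^\theta$ examples, with $0<\theta<1$. For two sources and large $N$, we prove that the best achievable loss is $\Theta(\epsilon^\theta)$. The lower bound covers all density estimators and source predictors, even when the combination weights are chosen in hindsight. The upper bound is attained by a new estimator that uses no labels and no fixed-point computation. It extends to more sources and to the cross-entropy loss. On infinite input spaces, we show that no sample size suffices, even for noiseless linear classification in a fixed dimension. These results also answer, for distribution-free PAC learning, a question of Goldberg (2001) on generative classifiers.

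## 1 Introduction

Training data is often held by several parties that cannot pool it, such as hospitals or the owners of different speech corpora. Each party can train a model and release it. One would like to assemble these models into a single predictor that works for any mixture of the underlying populations.

This is the multiple-source adaptation (MSA) problem of Mansour, Mohri and Rostamizadeh (2008, 2009). Their solution weights each source predictor, at each input, by a multiple of the density of that source. Hoffman, Mohri and Zhang (2018) extended the solution to stochastic labels and to the cross-entropy loss, and gave an algorithm for choosing the multiples. In their experiments, each source fits its predictor and its density in isolation. The combination nevertheless performs about as well as a model trained on the pooled data.

The theory behind this last observation is incomplete. The guarantees for estimated densities depend on Rényi divergences between the estimates and the true distributions, and in high dimension these divergences cannot in general be made small. Hoffman et al. suggest that crude estimates are enough, because their only role is to compare sources. Cortes, Mohri, Suresh and Zhang (2021) replace the densities with a domain classifier. They obtain more favorable upper bounds, which still contain approximation terms, but their classifier needs unlabeled data from all sources. The gates of Cortes, Mohri and Zhong (2026) are also trained jointly. It has remained unknown whether *some* isolated estimator, designed only for comparing sources, could replace joint training.

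A special case has a longer history. When each source contains a single label, the distribution-weighted combination is a generative classifier. Goldberg (2001, 2006) asked whether PAC learning ever becomes harder, in time or in sample size, when each label is modeled by a separate learner. He gave such learners for several concept classes. Long, Servedio and Simon (2007) proved a separation in a related framework, for a specially constructed family of joint distributions. We are not aware of an earlier separation for distribution-free learning of a class of finite VC-dimension.

We give matching upper and lower bounds for isolated estimation.

- With $N^\theta$ examples per source on an input space of size $N$, the guarantee $\epsilon$ becomes $\Theta(\epsilon^\theta)$. Thus no exponent $\theta<1$ preserves a guarantee of order $\epsilon$, while every $\theta>0$ gives a guarantee that vanishes with $\epsilon$.
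- In the noiseless case, a small constant loss requires $2^{\Theta(\sqrt{\log N})}$ examples. A jointly trained gate needs only a polylogarithmic number.
- For halfspaces in $\mathbb R^9$, the worst-case loss stays above a constant at every sample size. In contrast, a finite dual Littlestone dimension restores the guarantee $O(\epsilon)$, even on infinite input spaces.

## 2 Problem setup

Let $\mathcal X$ be a countable input space, and let $\mathcal D_1,\dots,\mathcal D_p$ be distributions over $\mathcal X\times\mathcal Y$. We use the same symbols for their marginals on $\mathcal X$. A class $H$ of predictors is known to all sources. As in Hoffman et al. (2018), there are two models.

- **Regression model (R).** Labels and predictions lie in $[0,1]$, and $L(h,x,y)=(h(x)-y)^2$.
- **Probability model (P).** The prediction $h(x)=h(x,\cdot)$ is a distribution over $\mathcal Y$, and $L(h,x,y)=-\ln h(x,y)$. This loss is at most $M$ for $h\in H$.

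We write $\mathcal L(\mathcal D,h)$ for the expected loss and $\Delta$ for the simplex in $\mathbb R^p$. The logarithm $\log$ has base two. The letter $C$ denotes absolute constants, which may change from line to line.

Our only assumption on the sources is that
$$
\text{some } f\in H \text{ satisfies } \mathcal L(\mathcal D_k,f)\le\epsilon \text{ for all } k\in[p]. \tag{1}
$$
Under this assumption, training on pooled data succeeds. Some assumption is needed, since two sources with constant labels can encode any binary classification problem.

In a *modular procedure*, source $k$ receives $n$ independent labeled examples from $\mathcal D_k$. It returns a predictor $h_k$ and a positive density $\widehat{\mathcal D}_k$ on $\mathcal X$. The sources may use different randomized algorithms, with independent randomness and no limit on computation. For $z\in\Delta$, the distribution-weighted combination is
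$$
h_z(x)=\sum_{k=1}^p\frac{z_k\widehat{\mathcal D}_k(x)}{\sum_{j=1}^p z_j\widehat{\mathcal D}_j(x)}\,h_k(x). \tag{2}
$$
Its loss on the worst target mixture is $\max_k\mathcal L(\mathcal D_k,h_z)$.

For two sources in the regression model, define the minimax loss
$$
\mathfrak R(N,n,\epsilon)=\sup_{\mathcal X,H}\ \inf_{\text{procedure}}\ \sup_{\mathcal D_1,\mathcal D_2}\ \mathbb E\Big[\inf_{z\in\Delta}\max_k\mathcal L(\mathcal D_k,h_z)\Big].
$$
The first supremum is over $|\mathcal X|\le N$ and $\log|H|\le\log^2N$, so the description length of a hypothesis is polynomial in that of an input. The second supremum is over sources satisfying (1). The weight $z$ is chosen with full knowledge of the sources. Our upper bounds do not use this freedom.

For comparison, suppose that $\epsilon$-accurate predictors $h_k\in H$ are given and that the *unlabeled* samples may be pooled. A standard pseudo-labeling argument, recalled in Appendix E, then gives a gate with expected worst-mixture loss at most
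$$
C\Big(\epsilon+\frac{\log(2p|H|)}{n}\Big). \tag{3}
$$
The gap between $\mathfrak R$ and (3) is the price of estimating the densities in isolation.

## 3 Theoretical analysis

Throughout, let $\bar\epsilon=\max\{\epsilon,1/n\}$.

### 3.1 Finite input spaces

Our main result determines the minimax loss.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following properties.*

*(i) Fix $\epsilon\in(0,1]$ and $\theta\in(0,1)$. For all sufficiently large $N$,*
$$
c_0\,\epsilon^{\theta}\le\mathfrak R\big(N,\lceil N^\theta\rceil,\epsilon\big)\le C\,\epsilon^\theta .
$$

*(ii) Let $N\ge C$, $n\le N^{1/8}$ and $\epsilon\in[0,1]$, and put $\theta=\log n/\log N$. Then*
$$
c_0\,\bar\epsilon^{\,2\theta}\le\mathfrak R(N,n,\epsilon)\le C\,\bar\epsilon^{\,\theta/16}.
$$

Estimating an arbitrary distribution on $N$ points in total variation takes order $N$ examples. Part (i) confirms that much cruder estimates can be useful for adaptation. It also shows that preserving a guarantee of order $\epsilon$ requires the same exponent of $N$ as full density estimation.

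For $\epsilon=0$, part (ii) gives a minimax loss of $2^{-\Theta(\log^2n/\log N)}$, up to constant factors. Hence a sufficiently small constant loss requires $2^{\Theta(\sqrt{\log N})}$ examples.

The upper bounds come from the estimator of Section 4. The lower bounds come from the following finite-sample statement, proved in Appendix C.

**Theorem 2.** *Let $\epsilon\in[0,1]$, and suppose that*
$$
\theta_+=\frac{\log n+14}{\log N-3\log(1/\bar\epsilon)-62}
$$
*lies in $(0,1]$. Then $\mathfrak R(N,n,\epsilon)\ge2^{-30}\,\bar\epsilon^{\,\theta_+}$. The bound holds even if the target is known to be the uniform mixture and the sources share their randomness.*

In the hard instances, the two sources have disjoint supports and constant labels. They therefore share a deterministic labeling function, and constant source predictors have zero loss. With the true densities, rule (2) would have zero loss as well.

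### 3.2 Infinite input spaces

The VC-dimension of the classes used for Theorem 2 grows with $N$. The next result, proved in Appendix D, shows that bounding the VC-dimension does not remove the obstacle.

**Theorem 3.** *Let $\mathcal X=\mathbb Z^9$, and let $H$ consist of the indicators of affine halfspaces. For every $n$ and every modular procedure, there are two finitely supported sources satisfying (1) with $\epsilon=0$ such that*
$$
\mathbb E\Big[\inf_{z\in\Delta}\mathcal L\big(\tfrac12\mathcal D_1+\tfrac12\mathcal D_2,\,h_z\big)\Big]\ge2^{-14}.
$$

### 3.3 Other losses and combination rules

The proofs of Theorems 2 and 3 bound the classification error of $\operatorname{sign}(z_1s_1+z_2s_2)$, where $s_k$ is an arbitrary real-valued function learned by source $k$. They therefore also apply to averaging logits, to products of experts, and to selecting the more confident expert.

Theorem 2 transfers to the cross-entropy loss. For $M\ge1$, let each binary hypothesis assign probability $1-e^{-M}$ to its label. Then (1) holds with $M\epsilon+2e^{-M}$ in place of $\epsilon$. The lower bound is unchanged, since a classification error costs at least $\ln2$.

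Finally, each source in our constructions contains exactly one label, which is Goldberg's setting. Theorem 3 shows that halfspaces in $\mathbb R^9$ are not learnable in that setting. Theorem 2 gives a superpolynomial lower bound over Boolean inputs. Its concepts are affine subspaces over $\mathbb F_2$, or their complements, on each of two parts of the input space. They are PAC learnable in polynomial time by Gaussian elimination.

## 4 Algorithms

We now describe the estimator. It uses the class $H$ and the unlabeled sample of a single source.

### 4.1 Cells and volumes

Define $\rho(h,h',x)=(h(x)-h'(x))^2$ in model (R). In model (P), let $\rho(h,h',x)$ be the total variation distance between $h(x)$ and $h'(x)$. Let $\mathcal A$ consist of the sets
$$
\{x:\rho(h,h',x)>s\},\qquad h,h'\in H,\ s\in[0,1],
$$
and their complements. Let $d\ge1$ bound the VC-dimension of $\mathcal A$. For finite $H$, the family $\mathcal A$ is a union of $2|H|^2$ chains, so we can take $d=O(\log(2|H|))$.

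A *cell* is a finite intersection of members of $\mathcal A$. Its *length* $\ell(B)$ is the least number of members needed, with $\ell(\mathcal X)=0$.

For $\gamma\in(0,1]$, an *$(N,\gamma)$-volume* is a function $\nu$ on subsets of $\mathcal X$ that takes finitely many values, has $\nu(\emptyset)=0$ and $1\le\nu(B)\le N$ for $B\neq\emptyset$, and satisfies
$$
\nu(B\cap A)+\nu(B\setminus A)\le(1+\gamma)\,\nu(B)\qquad\text{for all }A\in\mathcal A.
$$
The main example is cardinality, when $|\mathcal X|\le N$. Given an exponent $\theta\in(0,1]$, define
$$
\operatorname{cost}(B)=e^{\gamma\ell(B)}\,\nu(B)^\theta .
$$

### 4.2 The estimator

Let $P$ be the empirical distribution of the $n$ inputs. Start with $R_1=\mathcal X$. For $i=1,2,\dots$, as long as $P(R_i)>0$:

1. Choose a nonempty cell $B_i$ that maximizes $P(B\cap R_i)/\operatorname{cost}(B)$, and call the maximum $\phi_i$.
2. Set $w_P(x)=\phi_i$ on $B_i\cap R_i$, and put $R_{i+1}=R_i\setminus B_i$.

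On the points that remain, set $w_P(x)=\gamma N^{-\theta}$. Each maximum exists, because only cells of bounded length can compete with $\mathcal X$, and these give finitely many ratios. Each step removes at least one sample point.

Let $P_k$ be the empirical distribution of source $k$, and write $w_k=w_{P_k}$. Fix a positive distribution $\mathcal U$ on $\mathcal X$, and set
$$
\widehat{\mathcal D}_k(x)\propto w_k(x)^2\,\mathcal U(x),\qquad z_k\propto\sum_xw_k(x)^2\,\mathcal U(x). \tag{4}
$$
The weight of $h_k$ in (2) is then $w_k^2/\sum_jw_j^2$.

The loop follows the greedy rule for weighted set cover (Chvátal, 1979), and the length penalty is in the spirit of minimum-complexity density estimation (Barron and Cover, 1991). The exponent $\theta$ limits the reward for isolating a few sample points in a very small cell.

### 4.3 Guarantees

For true densities, $P(A\cap\{P\le tQ\})\le t\,Q(A)$: one source can dominate another on little of a set to which it gives little mass. Our scores satisfy a fractional version of this inequality, although they are computed separately.

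**Lemma 4.** *For any two empirical distributions $P,Q$, any $A\in\mathcal A$ and any $t>0$,*
$$
P\big(A\cap\{w_P\le t\,w_Q\}\big)\le5t\,\big(Q(A)+2\gamma\big)^\theta .
$$

The scores also have short descriptions, so the inequality extends from the samples to the sources. Let $c_L=2$ in model (R) and $c_L=1+M$ in model (P).

**Theorem 5.** *Assume (1). Let $h_k\in H$ be predictors, possibly depending on the samples, with $\mathbb E\,\mathcal L(\mathcal D_k,h_k)\le\epsilon$ for all $k$. For any $\theta,\gamma\in(0,1]$ and any $(N,\gamma)$-volume, the choice (4) satisfies*
$$
\mathbb E\max_k\mathcal L(\mathcal D_k,h_z)\le C\,c_L\Big[p\,(\epsilon+\gamma)^\theta+p^2\,\frac{N^\theta d\log^2(2n)}{\gamma n}\Big].
$$

The theorem does not require the sources to have the same conditional distribution of labels.

Other volumes give results on infinite input spaces. Consider a complete binary tree whose internal nodes test membership in sets of $\mathcal A$. The *dual Littlestone dimension* $d^*$ of $\mathcal A$ is the largest depth of such a tree in which every leaf is reached by some point of $\mathcal X$.

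**Corollary 6.** *Under the assumptions of Theorem 5, if $d^*<\infty$, then a suitable volume and suitable parameters give*
$$
\mathbb E\max_k\mathcal L(\mathcal D_k,h_z)\le C\,c_L\Big[p\,\epsilon+p^2\Big(\frac{d\log^2(2n)}n\Big)^{1/(d^*+2)}\Big].
$$

The proofs are in Appendix A. These guarantees are statistical: we do not claim that the maximization in step 1 can be carried out in polynomial time.

## 5 Conclusion

We determined the distribution-free accuracy of the distribution-weighted combination when the sources estimate their densities in isolation. With $N^\theta$ examples, the guarantee $\epsilon$ becomes $\Theta(\epsilon^\theta)$. On infinite input spaces, a finite VC-dimension does not ensure consistency in the worst case. The good empirical behavior of the rule must therefore rest on additional structure, beyond the existence of a simple accurate predictor. The optimal dependence on $p$ and the computational cost of attaining the optimal exponent remain open.

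## A Analysis of the estimator

### A.1 Two properties of the greedy rule

First, for every cell $B$ and every $\tau>0$,
$$
P\big(B\cap\{w_P\le\tau\}\big)\le\tau\operatorname{cost}(B). \tag{5}
$$
Indeed, every sample point receives one of the values $\phi_i$. If none of these is at most $\tau$, the left side is zero. Otherwise, let $i$ be the first index with $\phi_i\le\tau$. All sample points with $w_P\le\tau$ lie in $R_i$, and $P(B\cap R_i)\le\phi_i\operatorname{cost}(B)$.

Second,
$$
\sum_i\big(1+\ell(B_i)\big)\le K:=\frac{N^\theta(1+\ln n)}\gamma. \tag{6}
$$
To see this, compare $B_i$ with the cell $\mathcal X$, whose cost is at most $N^\theta$. This gives
$$
\gamma\big(1+\ell(B_i)\big)\le e^{\gamma\ell(B_i)}\le\operatorname{cost}(B_i)\le N^\theta\,\frac{P(R_i)-P(R_{i+1})}{P(R_i)} .
$$
The numbers $nP(R_i)$ are decreasing integers, so the last fractions sum to at most $\sum_{j\le n}1/j\le1+\ln n$.

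### A.2 Proof of Lemma 4

Let $B_i,R_i,\phi_i$ refer to the run on $Q$. Define
$$
\alpha_i=Q(B_i\cap R_i),\qquad e_i=\frac{Q(A\cap B_i\cap R_i)}{\alpha_i},\qquad u_i=\frac{\nu(A\cap B_i)}{\nu(B_i)}.
$$
Then $\sum_i\alpha_i=1$, $\sum_i\alpha_ie_i=Q(A)$, and $\phi_i\operatorname{cost}(B_i)=\alpha_i$.

The set $B_i\setminus A$ is a cell of length at most $\ell(B_i)+1$ and volume at most $(1+\gamma-u_i)\nu(B_i)$. By the choice of $B_i$,
$$
\alpha_i(1-e_i)\le\phi_i\operatorname{cost}(B_i\setminus A)\le\alpha_ie^\gamma(1+\gamma-u_i)^\theta .
$$
Therefore
$$
1-\gamma-e_i\le e^{-\gamma}(1-e_i)\le(1+\gamma-u_i)^\theta\le1+\theta(\gamma-u_i),
$$
which implies $u_i\le(e_i+2\gamma)/\theta$.

Now split $A$ according to the step at which $w_Q$ was assigned. For step $i$, apply (5) to the cell $A\cap B_i$ with $\tau=t\phi_i$. For the points that remained at the end, apply (5) to $\mathcal X$ with $\tau=t\gamma N^{-\theta}$. We obtain
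$$
\begin{aligned}
P\big(A\cap\{w_P\le tw_Q\}\big)
&\le t\gamma+t\sum_i\phi_i\operatorname{cost}(A\cap B_i)\\
&\le t\gamma+te^\gamma\sum_i\alpha_iu_i^\theta\\
&\le t\gamma+te^\gamma\theta^{-\theta}\big(Q(A)+2\gamma\big)^\theta,
\end{aligned}
$$
where the last step is Jensen's inequality. Finally, $\gamma\le\gamma^\theta$ and $e^\gamma\theta^{-\theta}\le e^{1+1/e}<4$. ∎

### A.3 Proof of Theorem 5

Put $\Gamma=N^\theta d\log^2(2n)/(\gamma n)$. The loss never exceeds $c_L$, so we may assume that $\Gamma\le1$ and $\epsilon\le1$.

**Uniform convergence.** We use the following consequence of the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). Suppose that a family $\mathcal E$ has at most $\Pi$ traces on any $2n$ points, and that $P$ is the empirical distribution of $n$ draws from $\mathcal D$. Then
$$
\mathbb E\sup_{E\in\mathcal E}\max\big\{0,\ \mathcal D(E)-2P(E),\ P(E)-2\mathcal D(E)\big\}\le\frac{C\log(2\Pi)}n .
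$$

Let $\mathcal E$ consist of all sets $A\cap\{w\le tw'\}$, where $A\in\mathcal A$, $t>0$, and $w,w'$ are possible outputs of the estimator. We count its traces on $2n$ fixed points.

By Sauer's lemma, $\mathcal A$ has at most $(2n+1)^d$ traces. By (6), the traces of the ordered cells of $w$ are described by a word of length at most $K$, whose letters are traces of $\mathcal A$ and a separator. There are at most $((2n+1)^d+2)^K$ such words, and likewise for $w'$. Given both words, the set $\{w\le tw'\}$ is determined by the relative order of at most $2\min\{K,n\}+2$ numbers. There are at most $(2n+2)^{2K+2}$ such orders.

Hence $\log(2\Pi)\le CKd\log(2n)$. Let $\zeta_k$ and $\zeta_k'$ be the suprema above for source $k$, taken over $\mathcal E$ and over $\mathcal A$ respectively. Then
$$
\mathbb E\zeta_k\le C\Gamma,\qquad\mathbb E\zeta'_k\le\frac{Cd\log(2n)}n\le C\gamma .
$$

**Comparison with $f$.** For $h,h'\in H$ and all $(x,y)$,
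$$
\rho(h,h',x)\le2L(h,x,y)+2L(h',x,y),\qquad L(h,x,y)\le c_L\big(L(h',x,y)+\rho(h,h',x)\big). \tag{7}
$$
In model (R), both inequalities follow from $(a+b)^2\le2a^2+2b^2$. In model (P), $1-h(x,y)$ is the total variation distance from $h(x)$ to the point mass at $y$. Both inequalities then follow from the triangle inequality and from $1-u\le-\ln u\le(1+M)(1-u)$ for $u\in[e^{-M},1]$.

Let $g_j(x)=\rho(h_j,f,x)$ and $\pi_j=w_j^2/\sum_iw_i^2$. By (7) and convexity of the loss,
$$
\mathcal L(\mathcal D_k,h_z)\le c_L\Big(\epsilon+\sum_j\mathbb E_{\mathcal D_k}[\pi_jg_j]\Big). \tag{8}
$$

**The cross terms.** Let $A_s=\{g_j>s\}\in\mathcal A$. Lemma 4 and the definitions of $\zeta_k$ and $\zeta_j'$ give
$$
\mathcal D_k\big(A_s\cap\{w_k\le tw_j\}\big)\le10t\big(2\mathcal D_j(A_s)+\zeta'_j+2\gamma\big)^\theta+\zeta_k .
$$
We also have
$$
\pi_j\le\min\{1,w_j^2/w_k^2\}=\int_1^\infty\mathbf 1[w_k\le tw_j]\,\frac{2\,dt}{t^3},\qquad g_j=\int_0^1\mathbf 1_{A_s}\,ds .
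$$
Integrating over $t$ and $s$ and using concavity yields
$$
\mathbb E_{\mathcal D_k}[\pi_jg_j]\le20\big(2\,\mathbb E_{\mathcal D_j}[g_j]+\zeta'_j+2\gamma\big)^\theta+\zeta_k .
$$
By (7), the expectation of $\mathbb E_{\mathcal D_j}[g_j]$ is at most $4\epsilon$. Substitute the last display into (8), bound $\max_k\zeta_k$ by $\sum_k\zeta_k$, and take expectations. Jensen's inequality completes the proof. ∎

### A.4 Proof of Corollary 6

For nonempty $B$, let $\operatorname{rk}(B)\le d^*$ be the largest depth of a tree, as in the definition of $d^*$, in which every leaf is reached by a point of $B$. Rank is monotone. The sets $B\cap A$ and $B\setminus A$ cannot both have the rank of $B$, since joining their trees under a test of $A$ would give a deeper tree for $B$.

It follows that $\nu(B)=\gamma^{-\operatorname{rk}(B)}$, with $\nu(\emptyset)=0$, is a $(\gamma^{-d^*},\gamma)$-volume. Apply Theorem 5 with $\theta=1$ and $\gamma=(d\log^2(2n)/n)^{1/(d^*+2)}$. If this value exceeds one, the claim is trivial. ∎

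## B Lower bounds from two test points

In Appendices B–D, the two sources are indexed by $y\in\{0,1\}$, and every example of source $y$ has label $y$. Put $s_y=\widehat{\mathcal D}_y\cdot(h_y-\frac12)$. Then $h_z-\frac12$ has the sign of $z_0s_0+z_1s_1$. We allow $s_y$ to be any real-valued function computed by source $y$.

A point $x$ with label $y$ is *wrong* for $z$ if $(2y-1)(z_0s_0(x)+z_1s_1(x))\le0$. A wrong point has squared loss at least $1/4$.

Both constructions use two disjoint parts of the input space, indexed by $c\in\{1,2\}$. Given the sources, we draw a test point $X_c$ in part $c$, with label $\sigma_c$, independently of the samples. For a parameter $b\ge1$, its law $\tau_c$ will satisfy
$$
\mathcal D_{\sigma_c}\ge\frac{\tau_c}{2b}\quad\text{on part }c. \tag{9}
$$
We say that *failure* occurs if, for every $z\in\Delta$, at least one test point is wrong.

Condition on the sources and the scores, and fix any $z$. By (9), the probability of failure is at most $4b$ times the mass of the wrong points under the uniform mixture. Consequently,
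$$
\mathbb E\inf_z\mathcal L\big(\tfrac12\mathcal D_0+\tfrac12\mathcal D_1,h_z\big)\ge\frac{\Pr[\text{failure}]}{16b}. \tag{10}
$$

Failure depends only on $\sigma=(\sigma_1,\sigma_2)$ and on the two *score vectors* $(s_y(X_1),s_y(X_2))$. The *pattern* of a vector $v\in\mathbb R^2$ is $(\mathbf 1[v_1\ge0],\mathbf 1[v_2\ge0])$. Its *angle* is the polar angle of $(|v_1|,|v_2|)$, taken to be zero at the origin. For a distribution $\mu$ on $\mathbb R^2$, fix a most likely pattern $\operatorname{pat}(\mu)$. Also fix a median $\operatorname{med}(\mu)$ of the angle conditioned on that pattern.

**Lemma 7.** *Let $\mu,\mu'$ be distributions on $\mathbb R^2$. There are labels $\sigma^*\in\{0,1\}^2$ and sets $F,F'$ with $\mu(F)\ge1/8$ and $\mu'(F')\ge1/8$, such that failure occurs whenever $\sigma=\sigma^*$ and the score vectors lie in $F\times F'$. Moreover, $\sigma^*$ depends only on*
$$
\big(\operatorname{pat}(\mu),\ \operatorname{pat}(\mu'),\ \mathbf 1[\operatorname{med}(\mu)>\operatorname{med}(\mu')]\big). \tag{11}
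$$

*Proof.* Restrict the score vectors $v,v'$ to the patterns $\alpha=\operatorname{pat}(\mu)$ and $\alpha'=\operatorname{pat}(\mu')$. Each restriction keeps mass at least $1/4$. If $\alpha_c=\alpha'_c$ for some $c$, it suffices to take $\sigma^*_c=1-\alpha_c$.

Otherwise the patterns differ in both coordinates. Avoiding failure for the labels $(\alpha_1,\alpha_2')$ requires a $z$ with
$$
z_0|v_1|>z_1|v'_1|\quad\text{and}\quad z_1|v'_2|>z_0|v_2|.
$$
This implies $|v_1||v_2'|>|v_1'||v_2|$, so $v'$ has a strictly larger angle than $v$. Symmetrically, avoiding failure for $(\alpha'_1,\alpha_2)$ requires that $v$ have the strictly larger angle.

If $\operatorname{med}(\mu)>\operatorname{med}(\mu')$, take $\sigma^*=(\alpha_1,\alpha'_2)$. Restrict $v$ to angles at least its median and $v'$ to angles at most its median. In the other case, take $\sigma^*=(\alpha'_1,\alpha_2)$ and reverse both restrictions. Each restriction keeps at least half of the remaining mass. ∎

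## C Lower bound for finite input spaces

We construct two self-similar distributions, one of which imitates the other on a $1/b$ fraction of its mass. At a point of that fraction, the two samples have nearly the same law and are only weakly correlated.

**Proposition 8.** *Let $1\le a\le r$ and $m\ge2$ be integers. Put $b=2^a$, $q=2^r$ and $\kappa=r(m+1)+14$. If*
$$
q\ge2^{14}/\bar\epsilon,\qquad b^{m-1}\ge2^{14}n,\qquad N\ge2^{\kappa+3},
$$
*then $\mathfrak R(N,n,\epsilon)\ge2^{-14}/b$. This holds for the uniform target mixture and with shared randomness.*

### C.1 Construction

Let $V=\mathbb F_2^\kappa$. Consider the tree of words of length at most $m+1$ over the alphabet $\mathbb F_2^a$. Write $v'\preceq v$ when $v'$ is a prefix of $v$, and $0^j$ for the word of $j$ zero letters. Draw independent, uniformly random affine maps
$$
E_\emptyset:V\to\mathbb F_2^r,\qquad t_v:V\to\mathbb F_2^a\ \ (|v|\le m),\qquad g_v:V\to\mathbb F_2^{r-a}\ \ (1\le|v|\le m+1).
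$$
For a child $vi$ of $v$, put $E_{vi}=(t_v+i,\ g_{vi})$. Along any path, the maps $E_v$ are independent and uniform. Siblings have disjoint zero sets.

For each word $v$ of length $m$, define the affine subspaces
$$
\Phi_v=\bigcap_{v'\preceq v}\{E_{v'}=0\},\qquad\Psi_v=\bigcap_{v'\preceq v}\{E_{0v'}=0\}.
$$
Thus $\Psi$ is built in the same way as $\Phi$, but from the subtree rooted at the word $0$.

To sample from a distribution $P$, choose $v$ uniformly. Return a uniform point of $\Phi_v$ if $|\Phi_v|=2^{14}$, which is exactly the case where its equations have full rank. Otherwise return a symbol $\bot$. Define $Q$ in the same way from $\Psi$.

Let $A=\{E_\emptyset=0\}$, so that $P$ is supported on $A\cup\{\bot\}$. If $Q(A)>\epsilon$, move all of the $Q$-mass of $A$ to $\bot$. We call this step *relocation*. Also draw a uniformly random function $\xi:V\to\mathbb F_2$.

Carry out this construction independently for $c=1,2$, and draw $\sigma\in\{0,1\}^2$ uniformly. The input space is
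$$
\mathcal X=\big(\{1,2\}\times V\times\mathbb F_2\big)\cup\{\bot_0,\bot_1\},
$$
which has at most $N$ points. Source $y$ chooses $c$ uniformly. It draws $x$ from $P_c$ if $y=\sigma_c$, and from $Q_c$ otherwise. It outputs $(c,x,\xi_c(x)+y)$, or $\bot_y$ if $x=\bot$. The last coordinate makes the supports of the two sources disjoint.

Define $f(\bot_y)=y$. On part $c$, let $f$ equal $\sigma_c$ when $x\in A_c$, and $1-\sigma_c$ otherwise. After relocation, $f$ has loss at most $\epsilon$ on each source. Let $H$ contain all functions of this form and the two constants. Then
$$
\log|H|\le2r(\kappa+1)+3\le(\kappa+3)^2\le\log^2N.
$$

To draw the test point in part $c$, choose a uniform word $v$ of length $m$ whose first letter is $0$, and draw $x_c$ from $\Phi_v$ as above. Set $X_c=(c,x_c,\xi_c(x_c)+\sigma_c)$. If either draw returns $\bot$, we do not count a failure. Condition (9) holds.

By (10) and averaging over the construction, it suffices to prove that $\Pr[\text{failure}]\ge2^{-10}$. We condition throughout on any shared randomness.

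### C.2 An idealized experiment

We make three changes in each part, omitting the index $c$.

**Planting the test point.** For any fixed choice $v^*$ of the test word, relabel each node $v$ by adding to it the prefix of $v^*0$ of length $|v|$. This relabeling only permutes the maps and adds constants to the $t_v$, so it preserves the law of the tree. Since $v^*$ begins with $0$, it leaves $P$, $Q$ and $A$ unchanged. We may therefore assume that the test word is $0^m$.

Now draw $x$ uniformly from $V$ first, and condition the maps $E_{0^j}$, $0\le j\le m$, to vanish at $x$. Their linear parts are uniform in both experiments. Whenever the combined linear part has full rank, the two experiments have the same conditional law. The rank is deficient with probability at most $2^{r(m+1)-\kappa}=2^{-14}$.

**Omitting relocation.** Consider $Q$ before relocation, in the planted experiment. Given $x$, it is independent of $E_\emptyset$, and each point other than $x$ belongs to $A$ with probability $1/q$.

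The point $x$ can belong to $\Psi_v$ only if $0v=0^mi$ with $i=t_{0^m}(x)$ and $g_{0^mi}(x)=0$. The last condition has probability $b/q$. Hence
$$
\mathbb E\,Q(A)\le\frac1q+\frac bq\,b^{-m}\le\frac2q .
$$
Relocation changes a sample only if $Q(A)>\epsilon$ and one of its draws from $Q$ lands in $A$. By Markov's inequality for the first event and a union bound for the second, this has probability at most $2/(q\bar\epsilon)\le2\cdot2^{-14}$.

**Omitting words near the test point.** Call a word of length $m$ *near* if it begins with $0^{m-1}$, and *far* otherwise. In both samples, replace each draw that uses a near word by $\bot$. This changes the samples with probability at most $2nb^{1-m}\le2\cdot2^{-14}$.

Over both parts, these changes alter the joint law of $\sigma$, the samples and the test points by at most $10\cdot2^{-14}<2^{-10}$ in total variation. It remains to show that failure has probability at least $2^{-9}$ in the idealized experiment.

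### C.3 The samples have the same law in both roles

Work in one part, condition on $x$, and translate $V$ so that $x=0$. We claim that the joint law of the far subspaces $\Phi_v$ and $\Psi_v$ is unchanged if $E_\emptyset$ and all $t_v,g_v$ are replaced by independent uniform *linear* maps.

The maps making up $E_{0^j}$, $0\le j\le m$, are already uniform linear maps. Consider a node $o=0^ji$ with $i\neq0$ and $j\le m-1$. Some coordinate $\lambda_o$ of $t_{0^j}+i$ takes the value $1$ at the origin. For each map $G$ among $t_v,g_v$ with $v\succeq o$, make the replacement
$$
G\ \longmapsto\ G+G(0)\,\lambda_o .
$$
Given the maps $E_{0^j}$, the new maps are independent uniform linear maps.

Every subspace whose definition involves $G$ also has $\lambda_o=0$ among its equations, and that equation is not modified. This includes the subspaces $\Psi_v$, because a relevant node $o$ then lies strictly below the word $0$. So the replacement changes no subspace. The only maps not yet treated are $t_{0^m}$ and the $g_{0^mi}$, which occur in no far subspace. This proves the claim.

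Two consequences follow.

- The families $(\Phi_v)_{v\text{ far}}$ and $(\Psi_v)_{v\text{ far}}$ have the same law.
- No far subspace contains the origin, since each has an equation $\lambda_o=0$. So $\xi(x)$ is independent of the samples, and the last coordinate of the test point is an independent uniform bit.

Thus $\sigma$ is independent of the test points. Given the test points, the marginal law of each source's sample does not depend on $\sigma$.

### C.4 The samples are weakly correlated

The *maximal correlation* of two random variables $Y,Z$ is the supremum of the correlations between a function of $Y$ and a function of $Z$. It does not increase when the two variables are processed with independent randomness. If the pairs $(Y_1,Z_1)$ and $(Y_2,Z_2)$ are independent, the maximal correlation of $(Y_1,Y_2)$ with $(Z_1,Z_2)$ is the larger of the two individual values (Witsenhausen, 1975).

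Use the linear representation of Section C.3, so that $A=\ker E_\emptyset$. Let $Z$ consist of all the maps $t_v,g_v$ and of the restriction of $\xi$ to $V\setminus\{0\}$. It is uniform on a finite vector space over $\mathbb F_2$, and it is independent of $E_\emptyset$. Let $Y$ consist of $E_\emptyset$ and of the restrictions of all components of $Z$ to $A$. The draws that use $\Phi$ can be generated from $Y$, and those that use $\Psi$ can be generated from $Z$.

List the scalar coordinates of the maps $t_v,g_v$ as $Z_1,Z_2,\dots$. The characters of $Z$ are
$$
\chi(Z)=(-1)^{\sum_jZ_j(u_j)+\sum_{u\in T}\xi(u)},\qquad u_j\in V,\quad T\subseteq V\setminus\{0\}.
$$
Say that $\chi$ *survives* if all the $u_j$ and all the points of $T$ lie in $A$. Then $\mathbb E[\chi\mid Y]=\chi$ if $\chi$ survives, and $\mathbb E[\chi\mid Y]=0$ otherwise.

A nontrivial character involves a nonzero vector, so it survives with probability at most $1/q$. For any centered function $\varphi(Z)$, Parseval's identity gives
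$$
\mathbb E\big[\mathbb E[\varphi\mid Y]^2\big]=\sum_{\chi\ne1}\widehat\varphi(\chi)^2\Pr[\chi\text{ survives}]\le\frac{\mathbb E[\varphi^2]}q .
$$
So $Y$ and $Z$ have maximal correlation at most $q^{-1/2}\le2^{-7}$. The two parts are independent. The same bound therefore holds for the two score vectors, given $\sigma$ and the test points.

### C.5 Proofs of Proposition 8 and Theorem 2

Condition on the test points. By Section C.3, the marginal laws of the two score vectors do not depend on $\sigma$. Apply Lemma 7 to these laws. With probability $1/4$, we have $\sigma=\sigma^*$. In that case, by Section C.4, the score vectors lie in $F\times F'$ with probability at least $2^{-6}-2^{-7}=2^{-7}$. Failure thus has probability at least $2^{-9}$ in the idealized experiment. This proves Proposition 8. ∎

For Theorem 2, take
$$
r=\lceil\log(1/\bar\epsilon)\rceil+14,\qquad m=\Big\lfloor\frac{\log N-17}r\Big\rfloor-1,\qquad a=\Big\lceil\frac{\log n+14}{m-1}\Big\rceil .
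$$
Since $r\le\log(1/\bar\epsilon)+15$,
$$
m-1\ge\frac{\log N-3\log(1/\bar\epsilon)-62}r>0 .
$$
Thus $m\ge2$ and $a\le\lceil r\theta_+\rceil\le r$, and all the conditions of Proposition 8 hold. Finally, $b\le2^{1+r\theta_+}\le2^{16}\bar\epsilon^{\,-\theta_+}$. ∎

## D Lower bound for halfspaces

We use Ramsey's theorem to make the procedure depend only on relative orders, as Alon et al. (2019) did for private learning. We then show that a single coordinate governs the comparison of the scores. This step is related to lexicographic Ramsey theorems (Fishburn and Graham, 1993), and we prove the form that we need.

Let each of the two parts be a copy of $\mathbb N^2$. With $e_1,e_2$ the standard basis of $\mathbb R^2$, embed the parts in $\mathbb Z^9$ by
$$
(c,v_1,v_2)\longmapsto\big(\mathbf 1[c=1],\ e_c\otimes(v_1,v_1^2,v_2,v_2^2)\big).
$$
Consider a function that, on each part, is the indicator of an axis-parallel strip or of its complement. It is the sign of a separate quadratic on each part, so it is an affine halfspace under this embedding. Fix $n$ and a modular procedure.

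### D.1 Reduction to order types

A *configuration* consists of two samples $S_0,S_1$ of size $n$ and one test point in each part, with all $4n+4$ coordinates distinct. Its *type* records the part of each point and the relative order of all coordinates. The *own type* $T_y$ is the same record for $S_y$ and the test points alone.

Given a configuration, the randomness of source $y$ induces a law $\mu_y$ for its score vector. This law depends only on $S_y$ and the test points. The *outcome* of the configuration is the triple (11) for $(\mu_0,\mu_1)$. We call its last entry the *comparison bit*.

Color each $(4n+4)$-element subset of $\mathbb N$ by the list of outcomes, one for each type, of the configurations with those coordinates. There are finitely many colors. By Ramsey's theorem, there is an infinite set $\Omega\subseteq\mathbb N$ on which the outcome depends only on the type. We use the type to define outcomes for configurations with real coordinates as well.

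Any finite family of real configurations can be mapped into $\Omega$ by a single increasing map, and this preserves all types. Two types with the same own type $T_y$ can be realized by real configurations that share $S_y$ and the test points. Hence $\operatorname{pat}(\mu_y)$ depends only on $T_y$.

Fix an own type $T_0$. Call one of the $2n$ coordinates of $S_0$ *pivotal* if, in some type extending $T_0$, exchanging it with an adjacent coordinate of $S_1$ changes the comparison bit.

**Lemma 9.** *Each own type $T_0$ has at most one pivotal coordinate.*

*Proof.* Fix real test points compatible with $T_0$. The samples $S_0$ of own type $T_0$ form an open convex set $W\subseteq\mathbb R^{2n}$. For $S,S'\in W$, write $S\to S'$ if, for some $S_1$, the comparison bit is $0$ for $(S,S_1)$ and $1$ for $(S',S_1)$.

This relation has no cycle. Indeed, after mapping all the configurations of a cycle into $\Omega$, each arrow would strictly increase $\operatorname{med}(\mu_0)$.

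Suppose that coordinate $l$ is pivotal. Suppose also that, in the witnessing exchange, the bit equals $1$ when $l$ is the larger of the two coordinates. The other orientation is symmetric.

Let $S\in W$, and let $\delta$ be the smallest distance between two coordinates of $S$ and the test points. Suppose that $S'_l>S_l$ and $\|S'-S\|_\infty<\delta/3$. Place the exchanged coordinate of $S_1$ between $S_l$ and $S'_l$. Place the other coordinates of $S_1$ in the order given by the witnessing type, at distance at least $\delta/3$ from all coordinates of $S$ and the test points. Then $(S,S_1)$ and $(S',S_1)$ have the two witnessing types, so $S\to S'$.

Now take any $S,S'\in W$ with $S'_l>S_l$. The quantity $\delta$ is bounded away from zero on the segment between them. Subdividing the segment therefore gives a directed path from $S$ to $S'$.

If a second coordinate were pivotal, it would give directed paths in the same way. Since $W$ is open, we could choose $S$ and $S'$ so that the first coordinate gives a path from $S$ to $S'$ and the second gives a path back. This would be a cycle. ∎

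Let $J(T_0)\in\{1,2\}$ be the axis of the pivotal coordinate, or $1$ if there is none. Consider two types with the same own types. Suppose that they are connected by adjacent exchanges between $S_0$ and $S_1$ that involve only the other axis. By the above, they have the same outcome.

### D.2 Proof of Theorem 3

Choose four consecutive blocks $\Omega_{c,j}$ of $\Omega$, for $c,j\in\{1,2\}$. Each block consists of $K$ consecutive runs of $K$ elements. Draw an axis $j\in\{1,2\}$, labels $\sigma\in\{0,1\}^2$, and one run $I_c$ of $\Omega_{c,j}$ for each $c$, all uniformly.

Each source chooses a part $c$ uniformly. Source $\sigma_c$ then draws a uniform point of $\Omega_{c,1}\times\Omega_{c,2}$ whose $j$th coordinate lies in $I_c$. The other source draws a uniform point of the rest of that grid. The labels are given by one strip in each part, so (1) holds with $\epsilon=0$.

Draw $X_c$ from source $\sigma_c$ conditioned on part $c$. Then (9) holds with $b=1$.

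As $K\to\infty$, the probability of a repeated coordinate tends to zero. Given $j$ and $\sigma$, the law of the type converges to the following law. The parts of the sample points are independent and uniform, and the four blocks are ordered independently as follows.

- In a block on the axis other than $j$, all coordinates are in uniformly random order.
- In the block $\Omega_{c,j}$, each source's coordinates, together with the test coordinate, are in uniformly random order, independently for the two sources. These two orders are merged so that the coordinates of source $\sigma_c$ and the test coordinate are consecutive.

Under this law, $T_0$ is independent of $j$. Hence $J(T_0)\ne j$ with probability $1/2$.

On this event, condition on $j$, on the parts, and on all the random orders listed above. The labels $\sigma$ are still uniform, and they affect only the merges on axis $j$. Any two merges of the same two orders are connected by adjacent exchanges between $S_0$ and $S_1$, performed on each side of the test coordinate. By Section D.1, the outcome is therefore the same for all four values of $\sigma$.

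The outcome determines $\sigma^*$ in Lemma 7, so $\sigma=\sigma^*$ with conditional probability $1/4$. Given the configuration, the two score vectors are independent. Thus, when $\sigma=\sigma^*$, failure has probability at least $1/64$. We conclude that
$$
\liminf_{K\to\infty}\Pr[\text{failure}]\ge\frac12\cdot\frac14\cdot\frac1{64}=2^{-9}.
$$
For large $K$, inequality (10) gives an average loss of at least $2^{-14}$ over the random sources. Some pair of sources therefore has at least this loss. ∎

## E Remaining proofs

### E.1 Proof of Theorem 1

**Lower bounds.** In part (i), $\bar\epsilon=\epsilon$ for large $N$, and $\theta_+\to\theta$. Theorem 2 gives $\mathfrak R\ge2^{-31}\epsilon^\theta$ for large $N$.

In part (ii), $\log(1/\bar\epsilon)\le\log n\le\frac18\log N$. For $\log N\ge500$, the denominator of $\theta_+$ is at least $\frac12\log N$. Hence $\theta_+\le2\theta+28/\log N\le1$. Since $\bar\epsilon^{\,28/\log N}\ge2^{-4}$, Theorem 2 gives $\mathfrak R\ge2^{-34}\bar\epsilon^{\,2\theta}$.

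**Upper bounds.** Let each source choose $h_k$ by empirical risk minimization over $H$. Bernstein's inequality and a union bound give
$$
\mathbb E\,\mathcal L(\mathcal D_k,h_k)\le C\Big(\epsilon+\frac{\log(2|H|)}n\Big).
$$
For $n\le N$, both $\log(2|H|)$ and $d\log^2(2n)$ are at most $\Lambda=C\log^4N$. Apply Theorem 5 with cardinality as the volume. For all $\theta',\gamma\in(0,1]$,
$$
\mathfrak R(N,n,\epsilon)\le C\Big(\epsilon+\gamma+\frac\Lambda n\Big)^{\theta'}+C\,\frac{N^{\theta'}\Lambda}{\gamma n}. \tag{12}
$$

For part (i), take $\gamma=\epsilon$, and fix $\theta'<\theta$ with $\epsilon^{\theta'}\le2\epsilon^\theta$. Both terms involving $\Lambda$ tend to zero as $N\to\infty$, which gives the claim.

For part (ii), first suppose that $n\le\Lambda^4$. Then $\bar\epsilon^{\,\theta}\ge2^{-\log^2n/\log N}$ is bounded below by an absolute constant, and $\mathfrak R\le1$ suffices.

Otherwise, take $\gamma=\bar\epsilon^{\,1/4}$ and $\theta'=\theta/4$. The first term of (12) is at most $C\bar\epsilon^{\,\theta/16}$. Each of $N^{\theta'}$, $\Lambda$ and $1/\gamma$ is at most $n^{1/4}$. So the second term is at most $Cn^{-1/4}\le C\bar\epsilon^{\,\theta/16}$. ∎

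### E.2 The jointly trained gate

We prove (3) in model (R). Let $\widehat f\in H$ minimize $\max_k\mathbb E_{P_k}[(h_k-\widehat f)^2]$. This requires no labels.

By (1) and (7), $\mathbb E_{\mathcal D_k}[(h_k-f)^2]\le4\epsilon$ for every $k$. Apply Bernstein's inequality, with a union bound over the sources and over pairs in $H$. This gives
$$
\mathbb E\max_k\mathbb E_{\mathcal D_k}\big[(h_k-\widehat f)^2\big]\le C\Big(\epsilon+\frac{\log(2p|H|)}n\Big).
$$
At each $x$, let $h(x)$ be the source prediction closest to $\widehat f(x)$. Then $|h-h_k|\le2|\widehat f-h_k|$ for every $k$. Therefore
$$
\mathcal L(\mathcal D_k,h)\le2\epsilon+8\,\mathbb E_{\mathcal D_k}\big[(h_k-\widehat f)^2\big],
$$
and (3) follows. ∎
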